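\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{On Exactly Controllable Wave Equations with Interior Degeneration on Sets of Positive Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the equation $y_{tt}=\dv(a\nabla y)$ in a smooth bounded domain of $\R^n$, where the scalar weight $a$ vanishes on an interior compact set $K$. We assume that $K$ lies in a smooth submanifold of codimension two with trivial normal bundle, or that it is a uniformly disconnected subset of a hyperplane. This covers smooth curves in $\R^3$ and Cantor sets of dimension arbitrarily close to $n-1$. For every sufficiently small $\alpha>0$ we construct a weight for which the equation is exactly controllable from the boundary and whose ratio to $\dist(\cdot,K)^\alpha$ near $K$ is as close to one as we wish. For a segment in $\R^3$, the weight $\dist(\cdot,K)^\alpha$ itself gives no controllability. We also show, for $n\ge3$, that multipliers of the kind we use can exist only if $K$ has dimension less than $n-1$.
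\end{abstract}

\begin{keywords}
Degenerate wave equation, damage zone, boundary control, exact controllability, multiplier method, corrugations.
\end{keywords}

\begin{AMS}
35L80, 93B05, 93B07, 35J70.
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{}{Controllable Wave Equations with Degeneration on Sets of Positive Dimension}

\section{Introduction}
\label{Sec1}

In this paper we ask on which sets the stiffness of an elastic body can vanish without loss of exact boundary controllability. Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary, and let $K\subset\Omega$ be a nonempty compact set. We put $d(x)=\dist(x,K)$ and consider two types of sets.
\begin{enumerate}
\item[(I)] $n\ge3$, and $K$ is contained in an embedded $C^\infty$ submanifold $S$ of dimension $n-2$ with trivial normal bundle. The manifold $S$ need not be compact or connected.
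\item[(II)] $K$ lies in $\{x_n=0\}$ and is uniformly disconnected: there is $c_0\in(0,1)$ such that, for every $\rho>0$, $K$ splits into pieces of diameter at most $\rho$ whose mutual distances are at least $c_0\rho$.
\end{enumerate}
In $\R^3$, every compact subset of a finite disjoint union of smooth arcs and closed curves, knotted or not, is of type (I). Products of self-similar Cantor sets give sets of type (II) of every dimension in $(0,n-1)$.

Given $\alpha>0$ and $\theta\in(0,1)$, we deal with weight functions having the following properties:
\begin{enumerate}
\item[(i)] $a\in C(\overline\Omega)\cap C^\infty(\overline\Omega\setminus K)$, $a=0$ on $K$, and $a>0$ on $\overline\Omega\setminus K$;
\item[(ii)] $|a-d^\alpha|\le\theta d^\alpha$ and $d\,|\nabla a|\le\theta a$ wherever $d>0$ is small enough.
\end{enumerate}
The controlled system is
\begin{gather}
\label{1.1}
y_{tt}-\dv\left(a(x)\nabla y\right)=0\quad\text{in }(0,T)\times\Omega,\\
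\label{1.2}
y=f\quad\text{on }(0,T)\times\partial\Omega,\qquad f\in L^2((0,T)\times\partial\Omega),\\
\label{1.3}
y(0,\cdot)=y_0,\quad y_t(0,\cdot)=y_1\quad\text{in }\Omega.
\end{gather}
We think of $a$ as an isotropic stiffness, of $K$ as a damage zone, and of $\alpha$ as the degree of degeneracy. No control acts near $K$.

A string damaged at an endpoint was studied in \cite{ACL}, and a string damaged at an interior point by Kogut, Kupenko and Leugering \cite{KKL}. The latter authors expected boundary controllability to persist in higher dimensions, for a suitable degree of degeneracy, as long as the damage zone does not disconnect the domain. The positive results known to us concern point defects. Yang and Guo \cite{YG} proved boundary controllability for $a=|x|^\alpha$, $0<\alpha<2$; see \cite{YW} for a control acting around the point and \cite{YGSZ} for stabilization. For larger sets the evidence is negative. Yang, Gu and Zhou \cite{YGZ} showed that exact controllability fails for the weight $x_2^\alpha$, $0<\alpha<1$, on a square controlled from its three nondegenerate edges, because eigenfunctions concentrate along the fourth. A similar mechanism operates along a segment in $\R^3$: the weight $d^\alpha$ turns the segment into a guide for arbitrarily slow waves, however small $\alpha$ is (Example~\ref{Ex}). So the expectation of \cite{KKL} cannot hold for all weights of a given degree, and one may suspect that a damaged curve always destroys controllability.

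Our purpose is to show that it does not. We prove in Theorem~\ref{ThC} that \emph{for every set $K$ of type {\rm(I)} or {\rm(II)}, every $\theta\in(0,1)$ and every sufficiently small $\alpha>0$, there is a weight with properties {\rm(i)--(ii)} for which the system \eqref{1.1}--\eqref{1.3} is exactly controllable in some finite time.} Thus the controllability of a body with a line defect is not decided by the defect and its degree. It depends on the fine structure of the weight. We stress that the weight is constructed, on all of $\overline\Omega$, and that we do not estimate the control time or the largest admissible degree.

The idea is the following. A multiplier is a vector field whose flow increases lengths in the travel time metric $a^{-1}dx^2$. On a trajectory leaving $K$ the wave speed grows, so the flow has to stretch all Euclidean directions, including those tangent to $K$. A straight segment has no room to be stretched indefinitely. We gain length by wrinkling it at every scale as it moves away from $K$. This gives the required sign only close to the trajectories through $K$. Elsewhere the sign comes from a factor in $a$ that decreases along the flow. The same factor allows us to absorb the singular terms which the multiplier produces at distance one wavelength from $K$.

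The Riemannian view of multipliers is due to Yao \cite{Yao}. Monotonicity along a multiplier as a substitute for smoothness of the coefficients is a known device; see \cite{CS,DE} and, for interfaces, \cite{EIMO}. Gaining length by corrugations goes back to Nash \cite{Nash}, and their iteration over all scales resembles the snowflake embeddings of David and Toro \cite{DT}. Here the corrugations must be generated by a gradient flow and must expand all directions transversal to the flow simultaneously.

In Section~\ref{Sec2} we collect facts about $K$ and the weighted spaces. In Section~\ref{Sec3} we construct the weight together with its multiplier. Section~\ref{Sec4} is devoted to observability and Section~\ref{Sec5} to controllability. In Section~\ref{Sec6} we show that, for $n\ge3$, multipliers of this kind cannot reach damage zones of dimension $n-1$.

\section{Preliminaries}
\label{Sec2}

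Until Section~\ref{Sec6}, $K$ is of type (I) or (II). In case (I) we choose smooth orthonormal normal fields $\nu_1,\nu_2$ on $S$ and use, in a neighborhood of $K$, the tubular coordinates
\[
x=z+s\,\nu_1(z)+r\,\nu_2(z),\qquad z\in S\subset\R^n.
\]
In case (II) we write $x=(x',r)$. In both cases $r=0$ and $|\nabla r|=1$ on $K$. We fix a regularized distance $\delta\in C^\infty(\R^n\setminus K)$, so that $cd\le\delta\le d$ and $|D^k\delta|\le C_kd^{1-k}$ (see \cite[Chapter VI]{Stein}). We also fix $\beta\in C_c^\infty(-2,2)$ with $0\le\beta\le1$ and $\beta=1$ on $[-1,1]$. The norm of $L^2(\Omega)$ is denoted by $\|\cdot\|$.

\begin{lemma}
\label{L2.1}
There is $q>1$ such that, for every ball $B$ of radius $\rho$ and all $0<u\le\rho$,
\begin{equation}
\label{2.1}
|\{x\in B: d(x)<u\}|\le C(u/\rho)^q\rho^n.
\end{equation}
The set $\Omega\setminus K$ is connected. Moreover, $r$ coincides near $K$ with a function in $C^\infty(\R^n)$, still denoted by $r$, that has no critical point in $\overline\Omega$.
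\end{lemma}
\begin{proof}
In case (I), $K$ is covered by finitely many Lipschitz graphs of dimension $n-2$, so \eqref{2.1} holds with $q=2$. In case (II), divide any cube of the hyperplane into $k^{n-1}$ equal cubes. If $k=k(c_0,n)$ is large, one of them misses $K$. Otherwise, with $\rho$ equal to half the side, $K$ would contain a chain of diameter greater than $\rho$ with steps less than $c_0\rho$. Iteration gives \eqref{2.1} with $q=n-\log(k^{n-1}-1)/\log k>1$.

It follows that $\mathcal H^{n-1}(K)=0$, so $K$ disconnects no domain. The last assertion needs proof only in case (I). Extend $r$, without changing it near $K$, to a Morse function equal to $x_n$ outside a large ball. Its critical points form a finite subset of the connected set $\R^n\setminus K$. Composition with a suitable compactly supported diffeomorphism of $\R^n\setminus K$ moves them out of $\overline\Omega$.
\end{proof}

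The next inequalities are of a known type (compare \cite{Leh}).

\begin{lemma}
\label{L2.2}
For compactly supported $w$ in $H^1(\R^n)$ and in $H^2(\R^n)$, respectively,
\begin{equation}
\label{2.2}
\int\frac{w^2}{d}\le C\int d\,|\nabla w|^2,\qquad
\int\frac{|\nabla w|^2}{d}\le C\int d\,|\Delta w|^2.
\end{equation}
The first inequality also holds for $w\in H^1_{loc}(\R^n\setminus K)$ with bounded support, provided both sides are finite.
\end{lemma}
\begin{proof}
Fix $p\in(1,q)$. By \eqref{2.1}, $\int_{B(x,\rho)}d^{-p}\le C\rho^n(\rho+d(x))^{-p}$. Summing over dyadic values of $\rho$, we get
\[
\int|x-\bar x|^{1-n}d(\bar x)^{-p}\,d\bar x\le Cd(x)^{1-p}.
\]
By Schur's test with the function $d^{1/2-p}$, the kernel $d(x)^{-1/2}|x-\bar x|^{1-n}d(\bar x)^{-1/2}$ defines a bounded operator on $L^2(\R^n)$. Now \eqref{2.2} follows from $|w|\le C|x|^{1-n}*|\nabla w|$ and $|\nabla w|\le C|x|^{1-n}*|\Delta w|$. For the last statement, multiply $w$ by $1-\beta(k\delta)$ and let $k\to\infty$.
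\end{proof}

Two more elementary facts will be used. First, the same cutoffs show that $K$ does not contribute to the divergence formula for a vector field $Y$ when $|Y|/d$ and $\dv Y$ are integrable. Second, let $\omega>0$ satisfy $d\,|\nabla\omega|\le C\omega$ near $K$. Summing the interior estimates for the Laplacian over Whitney cubes, we have
\begin{equation}
\label{2.3}
\int\omega d^2|D^2y|^2\le C\int\omega\left(|\nabla y|^2+d^2|\Delta y|^2\right)
\end{equation}
for $y\in H^2_{loc}(\R^n\setminus K)$ supported close to $K$.

Let $a$ satisfy (i)--(ii) with $\alpha\le1/n$. Let $V_a$ be the completion of $C_c^\infty(\Omega)$ in the norm $\|y\|_a=(\int_\Omega a|\nabla y|^2)^{1/2}$. Since $a^{-1/2}\in L^{2n}(\Omega)$ by \eqref{2.1}, H\"older's inequality gives $V_a\hookrightarrow W_0^{1,2n/(n+1)}(\Omega)$. Hence $V_a$ is compactly embedded in $L^2(\Omega)$. We denote by $V_a'$ its dual with respect to the pivot space $L^2(\Omega)$, and by $A=-\dv(a\nabla\cdot)$ the associated positive self-adjoint operator in $L^2(\Omega)$. Elements of $D(A)$ belong to $H^2_{loc}(\overline\Omega\setminus K)$.

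\begin{lemma}
\label{L2.3}
There is $\theta_0\in(0,1/2]$, depending only on $K$, such that if $a$ satisfies {\rm(i)--(ii)} with $\theta\le\theta_0$ and $\alpha\le1/n$, then
\begin{equation}
\label{2.4}
\int_\Omega\left(\frac{y^2+|\nabla y|^2}{d}+d\,|D^2y|^2\right)<\infty,\quad\forall\,y\in D(A).
\end{equation}
\end{lemma}
\begin{proof}
The weights $a_k=\max\{a,1/k\}$ are Lipschitz. Let $y_k\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $-\dv(a_k\nabla y_k)=Ay$. The integrals $\int a_k|\nabla y_k|^2$ are bounded and $0\le a_k-a\le(a_k/k)^{1/2}$. Hence $y_k\rightharpoonup y$ in $V_a$.

Let $\varphi$ be a cutoff equal to one near $K$ and supported where (ii) holds. Then
\[
|\Delta(\varphi y_k)|\le\theta d^{-1}|\nabla(\varphi y_k)|+a^{-1}|Ay|+G_k,
\]
where $G_k$ is supported in $\operatorname{supp}\nabla\varphi$ and bounded in $L^2$. The function $d/a^2$ is bounded. So, for small $\theta$, the second inequality in \eqref{2.2} bounds $\int|\nabla(\varphi y_k)|^2/d$ uniformly in $k$. Therefore $\int|\nabla y|^2/d<\infty$, and in particular $y\in H^1_0(\Omega)$. The other two terms in \eqref{2.4} are finite by the first inequality in \eqref{2.2} and by \eqref{2.3} with $\omega=1/d$.
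\end{proof}

Property \eqref{2.4} justifies all integrations by parts in Section~\ref{Sec4}.

\section{On the Construction of the Weight and the Multiplier}
\label{Sec3}

For a weight $a$ and a vector field $h$ we set
\begin{equation}
\label{3.1}
M(\xi)=2a\,(Dh\,\xi)\cdot\xi-(h\cdot\nabla a)|\xi|^2,\quad\xi\in\R^n.
\end{equation}
Our aim is to make this form positive.

Several parameters will be chosen, in the order $\kappa,\Theta,\e,P,\eta,\alpha,\Lambda$. In this section and the next, the constants $c,C$, and those implied by $O(\cdot)$, are \emph{independent of all these parameters}. Constants $C_\kappa$ may depend on $\kappa$, and constants $C_*$ on all the parameters. The words \emph{near $K$} mean: in $U\setminus K$, where the neighborhood $U$ of $K$ may depend on the parameters. The number $\e$ is always assumed to be small.

We look for a phase $\phi$ and a positive amplitude $\mu$, both in $C^\infty(\overline\Omega\setminus K)$, such that
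\begin{gather}
\label{3.2}
|D^k(\phi-r)|\le C\e d^{1-k}\quad\text{in }\overline\Omega\setminus K,\quad 0\le k\le4,\\
\label{3.3}
\left|\log(\mu d^{-\alpha/2})\right|+\sum_{k=1}^3d^k|D^k\log\mu|\le C\e\quad\text{near }K.
\end{gather}
By Lemma~\ref{L2.1}, $\nabla\phi$ does not vanish. We put
\[
N=\frac{\nabla\phi}{|\nabla\phi|},\qquad W=\frac{\nabla\phi}{|\nabla\phi|^2},\qquad h=\mu W,\qquad\xi^\perp=\xi-(\xi\cdot N)N,
\]
and
\[
M_0(\xi)=\mu^{-1}(Dh\,\xi)\cdot\xi-(W\cdot\nabla\log|h|)\,|\xi|^2.
\]
Near $K$ we have
\begin{equation}
\label{3.4}
|W-\nabla r|+d\,|DW|+\sum_{k=1}^3\frac{d^k}{\mu}|D^kh|\le C\e,\qquad d\,|M_0(\xi)|\le C\e|\xi|^2.
\end{equation}
Note that
\[
(DW\xi)\cdot\xi=\frac{D^2\phi(\xi,\xi)-2(\xi\cdot N)D^2\phi(N,\xi)}{|\nabla\phi|^2},\qquad
W\cdot\nabla\log|W|=-\frac{D^2\phi(N,N)}{|\nabla\phi|^2}.
\]
Therefore, on any open set where $\mu=\mu_0(\phi)$ is a function of $\phi$,
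\begin{equation}
\label{3.5}
M_0(\xi)=\frac{D^2\phi(\xi^\perp,\xi^\perp)+D^2\phi(N,N)|\xi^\perp|^2}{|\nabla\phi|^2}-\frac{\mu_0'(\phi)}{\mu_0(\phi)}\,|\xi^\perp|^2.
\end{equation}

Let $\Sigma$ be the union of all Lipschitz curves $x:[-\e,\e]\to\Omega$ such that $x_0:=x(0)\in K$ and, for $t\ne0$, $x(t)\notin K$ and $\dot x(t)=W(x(t))$. Along such a curve
\begin{equation}
\label{3.6}
|\dot x(t)-\nabla r(x_0)|\le C\e.
\end{equation}
At least one such curve passes through every $x_0\in K$: take a limit of the forward and backward trajectories issued from $x_0\pm k^{-1}\nabla r(x_0)$. By the Arzel\`a--Ascoli theorem, $\Sigma$ is compact. We introduce the relative distance to $\Sigma$,
\[
X=\frac{d_\Sigma}{d}\in[0,1],\qquad d_\Sigma=\dist(\cdot,\Sigma).
\]
By \eqref{3.6}, $d\le(1+C\e)|r|$ on $\Sigma$. Hence, near $K$,
\begin{equation}
\label{3.7}
X\le1/4\quad\Longrightarrow\quad\min\{|r|,|\phi|\}\ge d/3.
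\end{equation}
Also by \eqref{3.6}, near $K$ we have
\begin{equation}
\label{3.8}
|s|\le C(\e+X)d\ \text{ in case (I)},\qquad d(x',0)\le C(\e+X)d\ \text{ in case (II)}.
\end{equation}

We begin with the factor that supplies positivity away from $\Sigma$.

\begin{lemma}
\label{L3.1}
Let $\phi$ satisfy \eqref{3.2}. There is $b\in C^\infty(\overline\Omega\setminus K)$ such that, near $K$,
\[
|b|+d\,|\nabla b|\le C,\qquad W\cdot\nabla b\ge c\,X^{3/2}d^{-1}-1.
\]
\end{lemma}
\begin{proof}
We claim that $|W\cdot\nabla d_\Sigma|\le C\e d_\Sigma/d$ a.e.\ near $K$. Let $\bar x\in\Sigma$ be a point nearest to $x$. Move $x$ with velocity $\pm W(x)$ and move $\bar x$ along its curve in the corresponding direction. By \eqref{3.4} and \eqref{3.6}, the relative velocity is at most $C\e d_\Sigma/d$ if $d_\Sigma\le d/2$, and at most $C\e$ in any case. This proves the claim.

By \eqref{3.7}, $\phi^2+d_\Sigma^2$ is comparable to $d^2$. Hence the bounded function
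\[
b_0=\int_0^{\phi/d_\Sigma}(1+t^2)^{-5/4}\,dt
\]
is locally Lipschitz near $K$, across $\Sigma$ as well, and $|\nabla b_0|\le C/d$. Since $W\cdot\nabla\phi=1$, we have a.e.
\[
W\cdot\nabla b_0=\frac{d_\Sigma^{1/2}\left(d_\Sigma-\phi\,W\cdot\nabla d_\Sigma\right)}{(\phi^2+d_\Sigma^2)^{5/4}}\ge c\,\frac{X^{3/2}}{d}.
\]
Now mollify $b_0$ on the supports of a locally finite partition of unity and glue the results. Since $W$, $X$ and $d$ are continuous off $K$, the stated bounds hold if the radii of mollification are small enough. Away from $K$ we extend by a cutoff.
\end{proof}

The corrugations come from the following lemma. A periodic function is never strictly convex, but a second Hessian with a variable coefficient removes this obstruction.

\begin{lemma}
\label{L3.2}
For every $k\ge1$ there are real trigonometric polynomials $\sigma_0,v_0,g_0$ on $\R^k$ such that $D^2g_0+\sigma_0D^2v_0\ge I$.
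\end{lemma}
\begin{proof}
We argue by induction, starting from zero functions for $k=0$. Given $\sigma_0,v_0,g_0$ on $\R^k$, introduce a new variable $t$, positive integers $R,L$, and $\varphi(t)=L^{-1}\cos Lt$. Put
\[
v_1=v_0+\varphi,\qquad\sigma_1=\sigma_0-R\varphi,\qquad g_1=g_0-\sigma_0\varphi+\frac{R}{8L^2}\cos2Lt.
\]
Then
\[
D^2g_1+\sigma_1D^2v_1=
\begin{pmatrix}
D^2g_0+\sigma_0D^2v_0+O(R/L)&\sin(Lt)\,\nabla\sigma_0\\
\sin(Lt)\,\nabla\sigma_0^{\,T}&R/2
\end{pmatrix}.
\]
This matrix is uniformly positive definite if we take first $R$ and then $L$ large. It remains to multiply $v_1$ and $g_1$ by a large constant.
\end{proof}

We set $[\xi]=|\nabla s\cdot\xi^\perp|$ in case (I) and $[\xi]=|\xi^\perp|$ in case (II). The next statement is the core of the paper.

\begin{proposition}
\label{P3.3}
For every small $\e>0$ there is $\alpha_0\in(0,\e]$ such that, for each $\alpha\in(0,\alpha_0]$, there exist $\phi$ and $\mu$ satisfying \eqref{3.2}, \eqref{3.3} and
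\begin{equation}
\label{3.9}
d\,M_0(\xi)\ge c\e[\xi]^2-C\e X^{3/2}|\xi|^2\quad\text{near }K,\quad\forall\,\xi\in\R^n.
\end{equation}
\end{proposition}
\begin{proof}
Let $\chi=1-\beta(8r/\delta)$. Then $\chi=1$ where $|r|\ge d/4$, and $|r|$ is comparable to $d$ on the support of $\chi$. In a fixed neighborhood of $K$ we take
\[
\phi=r+\chi\psi,\qquad\log\mu=(1-\chi)\frac\alpha2\log\delta+\chi\log\mu_0(\phi),
\]
with $\psi$ and $\mu_0$ defined below. We extend $\phi-r$ and $\log\mu$ to $\overline\Omega\setminus K$ by a fixed cutoff.

In view of \eqref{3.4}, it suffices to prove \eqref{3.9} where $X\le X_0$, for some $X_0\in(0,1/4]$ independent of the parameters. There $\chi=1$ by \eqref{3.7}, so \eqref{3.5} applies. We may thus assume that $\xi\perp N$ and $|\xi|=1$.

\emph{Step 1: sets of type {\rm(II)}.} For $\rho>0$, split $K$ into pieces $K_i$ as in the definition and choose $x_i'\in K_i$. Adding the functions $\frac12|x'-x_i'|^2$, cut off to disjoint neighborhoods of the pieces, we obtain $g_\rho\in C^\infty(\R^{n-1})$ such that $|D^kg_\rho|\le C_k\rho^{2-k}$, and $D^2g_\rho=I$ within distance $c_0\rho/4$ of $K$. Let $\{\varphi_j\}$ be a smooth dyadic partition of unity on $(0,\infty)$, with $\varphi_j$ supported in $[2^{-j-1},2^{-j+1}]$. For $\kappa\in(0,1)$ put $\Psi_\kappa=\sum_j\varphi_j(|r|)g_{\kappa2^{-j}}(x')$. Using \eqref{3.8}, we get
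\begin{equation}
\label{3.10}
|\partial_r^iD_{x'}^k\Psi_\kappa|\le C_{ik}\kappa^{2-k}|r|^{2-i-k},\qquad D^2_{x'}\Psi_\kappa=I\ \text{ near $K$ if }\e+X\le c\kappa.
\end{equation}
Take $\psi=\e\Psi_{\kappa_0}/|r|$ and $\mu_0(t)=|t|^{\alpha/2}$. Where $\e+X\le c\kappa_0$, we have $|r|D^2\phi=\e\,(\operatorname{diag}(I,0)+O(\kappa_0))$ and $\nabla\phi=e_n+O(\e)$. So
\[
|r|M_0(\xi)\ge\e(1-C\kappa_0-C\e)-\alpha.
\]
We fix $\kappa_0$ small, independently of the parameters, and take $\alpha_0=\e/4$. Then \eqref{3.2}, \eqref{3.3} and \eqref{3.9} hold. In the remaining steps $K$ is of type (I).

\emph{Step 2: one cycle of corrugation.} Take $\sigma_0,v_0,g_0$ from Lemma~\ref{L3.2} with $k=n$, and fix $\zeta_1\in C_c^\infty(0,1)$ with $\zeta_1\ge0$ and $\int\zeta_1=1$. For $P\ge2$ put $\zeta_2(\tau)=\zeta_1(\tau-P+1)$ and $E(\tau)=e^{\e(\tau-P)}$. For $(Z,\tau)\in\R^n\times\R$ define
\begin{gather*}
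v=E\left(\zeta_1\sigma_0(Z)+\e^2\zeta_2v_0(Z)\right),\qquad g=\e^2E^2\zeta_2g_0(Z),\\
\sigma=E\left(\sigma_0(Z)\int_{-\infty}^\tau\zeta_1+\e^2v_0(Z)\int_{-\infty}^\tau\zeta_2\right),
\end{gather*}
so that $\partial_\tau\sigma=\e\sigma+v$. For $0\le\tau\le P$ these functions and their derivatives are bounded independently of $\e$ and $P$. Here $\sigma$ describes a wrinkle. It is created with tiny amplitude for $\tau<1$, then amplified, and finally used for $\tau>P-1$ to expand all directions.

Let $\gamma$ be the $P$-periodic function equal to $\e^2(\zeta_2/2-\zeta_1/4)$ on $[0,P]$. Its mean value is $\bar\gamma=\e^2/(4P)>0$. We claim that, if $P$ is large, then for $0\le\tau\le P$
\begin{equation}
\label{3.11}
|\hat s-\sigma(Z,\tau)|\le\e^2\quad\Longrightarrow\quad D^2g+\hat s\,D^2v-\frac2\e\nabla v\otimes\nabla v\ge\gamma(\tau)I.
\end{equation}
Here and below, the derivatives of $v$ and $g$ are taken in $Z$. On the support of $\zeta_2$ we have $\hat s=E\sigma_0+O(\e^2)$ and $E=1+O(\e)$. By Lemma~\ref{L3.2}, the matrix is then at least $\e^2\zeta_2(1-C\e)I$. On the support of $\zeta_1$ it is at least $-C\e^{-1}e^{-\e P}\zeta_1I$. Elsewhere both sides vanish. This proves \eqref{3.11}.

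\emph{Step 3: the phase.} For small $\eta>0$ put
\[
\vartheta=\eta^4,\qquad m=\eta\vartheta,\qquad r_j=e^{-jP},\qquad\ell_j=\eta r_j\quad(j\in\mathbb Z).
\]
In the slab $r_j\le r\le r_{j-1}$ we write $\tau=\log(r/r_j)$, $Z=z/\ell_j$, $\tilde s=s/(\vartheta\ell_j)$, and define
\[
\psi=\frac1{|r|}\left(\frac\e2s^2+\vartheta\ell_j\,s\,v(Z,\tau)+\vartheta^2\ell_j^2\,g(Z,\tau)\right).
\]
The last two terms vanish near the faces of the slab. For $r<0$ we keep only the first term. With $\Gamma(\tau)=\int_0^\tau(\gamma-\bar\gamma)$, which is bounded, we set
\[
\mu_0(t)=t^{\alpha/2}e^{\vartheta^2\Gamma(\log t)}\ \text{ for }t>0,\qquad\mu_0(t)=|t|^{\alpha/2}\ \text{ for }t<0.
\]
On the support of $\chi$, the derivatives of order $k\le4$ of the last two terms of $\psi$ are bounded by $C\vartheta\ell_j^{1-k}\le Ce^{3P}\eta\,r^{1-k}$. Hence \eqref{3.2} and \eqref{3.3} hold if $\eta$ is small and $\alpha\le\e$.

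Regard $\Phi=r+\psi$ as a function of $(z,s,r)\in\R^{n+2}$, $r\ne0$. Put
\[
u=|s|/|r|,\qquad e_1=\e u+m,\qquad e_2=\e u^2+m^2/\e.
\]
Where $X\le1/4$ we have $u\le C$ and $e_1^2\le Ce_2$. For $r>0$, direct differentiation gives
\begin{gather*}
|\Phi/r-1|+|\Phi_r-1|+r|\Phi_{rr}|\le Ce_2,\qquad|\nabla_z\Phi|\le C\vartheta(u+m),\\
|\nabla_{z,s}\Phi|+r|\nabla_{z,s}\Phi_r|\le Ce_1,\\
r\Phi_{ss}=\e,\qquad r\nabla_z\Phi_s=\vartheta\nabla v,\qquad rD_z^2\Phi=\vartheta^2(D^2g+\tilde sD^2v)=O(1).
\end{gather*}
For $r<0$ the same relations hold with $|r|$ in place of the factors $r$ and with $\vartheta=m=0$.

The differential of the map $x\mapsto(z,s,r)$ equals $\Pi+O(d)$, where $\Pi$ is a linear isometry of $\R^n$ onto $T_zS\times\R^2$. Consequently,
\[
\nabla\phi=\Pi^T\nabla\Phi+O(d),\qquad D^2\phi=\Pi^TD^2\Phi\,\Pi+O(1).
\]
Write $\Pi\xi=(\xi_z,\xi_s,\xi_r)$. Then $[\xi]=|\xi_s|+O(d)$. Moreover, $\xi_r$ and the $(z,s)$-components of $\Pi N$ are $O(e_1+d)$, so that $|r|D^2\phi(N,N)=O(e_2+d)$. For $r>0$, formula \eqref{3.5} becomes
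\begin{multline}
\label{3.12}
rM_0(\xi)=\e\xi_s^2+2\vartheta\xi_s\nabla v\cdot\xi_z+\vartheta^2(D^2g+\tilde sD^2v)(\xi_z,\xi_z)\\
-\vartheta^2(\gamma(\tau)-\bar\gamma)-\frac\alpha2+O(e_2+d),
\end{multline}
while for $r<0$ it becomes
\begin{equation}
\label{3.13}
|r|M_0(\xi)=\e\xi_s^2+\frac\alpha2+O(\e u^2+d).
\end{equation}

\emph{Step 4: the position of $\Sigma$.} Parametrize a curve of $\Sigma$ through $x_0\in K$ by $r$. For $r>0$,
\[
\frac{ds}{dr}=\frac{\Phi_s}{\Phi_r}+O(r),\qquad\left|\frac{dz}{dr}\right|\le C(\vartheta u+\vartheta m+r).
\]
In particular, $|ds/dr|\le2\e u+C(m+r)$. Integrating and taking the supremum of $u$ over $(0,r]$, we find $u\le C(m+r)$. The same argument gives $u\le C|r|$ for $r<0$.

Let $0<r\le\vartheta m$. Then $u\le Cm$ and $|z-x_0|\le C\vartheta mr$. If $\eta$ is so small that $m^2\le\e\vartheta$, it follows that
\[
\frac{ds}{dr}=\frac{\e s}{r}+\frac\vartheta r\sum_i\ell_i\,v\left(\frac{x_0}{\ell_i},\log\frac r{r_i}\right)+O(\vartheta m).
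\]
Since $r^{-\e}s\to0$ as $r\to0$, variation of constants yields, in the $j$-th slab,
\[
s=\vartheta\sum_{i\ge j}\ell_i\,\sigma\left(\frac{x_0}{\ell_i},\log\frac r{r_i}\right)+O(\vartheta mr).
\]
The term with $i=j+k$ is at most $C\vartheta\ell_je^{-(1-\e)kP}$, and $mr/\ell_j\le\vartheta e^P$. Therefore, on $\Sigma\cap\{r>0\}$ near $K$,
\begin{equation}
\label{3.14}
|\tilde s-\sigma(Z,\tau)|\le C\left(e^{-P/2}+\vartheta e^P\right)\le\e^2,
\end{equation}
provided $P$ is large and then $\eta$ is small.

\emph{Step 5: conclusion.} Let $x$ be near $K$ with $X(x)\le X_0$, and let $\bar x\in\Sigma$ be a nearest point. If $r<0$, then $u\le C(X+d)$ by Step 4. So \eqref{3.9} follows from \eqref{3.13}, because $Cd\le\alpha/2$ near $K$.

If $r>0$, then $u\le C(m+X)$. Suppose that $\tau$ lies in the support of $\zeta_1+\zeta_2$. If $X_0$ is small, depending only on the support of $\zeta_1$, then $\bar x$ lies in the same slab as $x$. In this slab $s-\vartheta\ell_j\sigma(Z,\tau)$ is a $C$-Lipschitz function of $(z,s,r)$. By \eqref{3.14} there is $\hat s$ such that
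\[
|\hat s-\sigma(Z,\tau)|\le\e^2,\qquad\vartheta^2|\tilde s-\hat s|\le C\vartheta Xr/\ell_j\le Ce^P\eta^3X.
\]
We insert into \eqref{3.12} the estimate \eqref{3.11}, the relation $|\xi_z|^2=1-\xi_s^2+O(e_2+d)$, and the inequality
\[
2\vartheta\xi_s\nabla v\cdot\xi_z\ge-\frac\e2\xi_s^2-\frac{2\vartheta^2}\e(\nabla v\cdot\xi_z)^2.
\]
The terms $\pm\vartheta^2\gamma(\tau)$ cancel, and we obtain
\[
rM_0(\xi)\ge\frac\e4[\xi]^2+\eta^8\bar\gamma-\frac\alpha2-C\left(e^P\eta^3X+\e X^2+\frac{\eta^{10}}\e+d\right).
\]
For the other values of $\tau$ this holds as well, since then $v=g=\gamma=0$. By Young's inequality, $e^P\eta^3X\le\e X^{3/2}+e^{3P}\e^{-2}\eta^9$. We fix $\eta$ so small that the terms of order $\eta^9$ and $\eta^{10}$ add up to at most $\eta^8\bar\gamma/4$, and we put $\alpha_0=\eta^8\bar\gamma$. Since $Cd\le\eta^8\bar\gamma/4$ near $K$, we arrive at \eqref{3.9}.
\end{proof}

We can now define the weight. With $\phi,\mu$ from Proposition~\ref{P3.3} and $b$ from Lemma~\ref{L3.1}, let
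\begin{equation}
\label{3.15}
a=|h|^2\exp\left(-\Theta b-\frac\phi\mu-\Lambda\phi\right)\ \text{ on }\overline\Omega\setminus K,\qquad a=0\ \text{ on }K.
\end{equation}

\begin{proposition}
\label{P3.4}
Let $\theta\in(0,\theta_0]$. There is $\Theta\in(0,1]$ such that, for all small $\e$, all $\alpha\in(0,\alpha_0]$ and all large $\Lambda$, the weight \eqref{3.15} has properties {\rm(i)--(ii)}, and
\begin{equation}
\label{3.16}
M(\xi)\ge\frac a2|\xi|^2+c\,\mathbf 1_U\,\frac{\mu^3}{d}\left(\e[\xi]^2+\Theta X^{3/2}|\xi|^2\right)\quad\text{in }\overline\Omega\setminus K
\end{equation}
for every sufficiently small neighborhood $U$ of $K$.
\end{proposition}
\begin{proof}
Both $\phi/\mu+\Lambda\phi$ and $d\,|\nabla(\phi/\mu+\Lambda\phi)|$ tend to zero at $K$. Hence, near $K$,
\[
|\log(a/d^\alpha)|+d\,|\nabla\log a|\le C(\Theta+\e).
\]
This gives (i)--(ii) for small $\Theta$ and $\e$, and also $c\mu^2\le a\le C\mu^2$ near $K$. Next,
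\[
M(\xi)=a\mu\left(2M_0(\xi)+\left(\Theta\,W\cdot\nabla b+W\cdot\nabla(\phi/\mu)+\Lambda\right)|\xi|^2\right).
\]
In a neighborhood of $K$ independent of $\Lambda$, we have \eqref{3.9}, the estimate of Lemma~\ref{L3.1}, and
\[
W\cdot\nabla(\phi/\mu)=\mu^{-1}(1-\phi\,W\cdot\nabla\log\mu)\ge(2\mu)^{-1}.
\]
They imply \eqref{3.16} there, if $\e\le c\Theta$ and $\Lambda\ge1$. The rest of $\overline\Omega$ is a compact set on which $\phi$, $\mu$ and $b$ are smooth. On that set $M(\xi)\ge a|\xi|^2/2$ once $\Lambda$ is large.
\end{proof}

\section{On Boundary Observability}
\label{Sec4}

Let $a$ and $h$ be as in Proposition~\ref{P3.4}. We fix $U$ so small that all estimates valid near $K$ hold on a neighborhood of $\overline U$. For a frequency $\lambda\ge1$, the function $\varrho=\lambda\delta/\mu$ measures the distance to $K$ in wavelengths. We introduce the weights
\[
\omega_0=\frac{\mu^3}{d^3}\min\{\varrho^4,1\},\qquad\omega_1=\frac{\mu^3}{d}\min\{1,\varrho^{-4}\},
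\]
which satisfy $d\,|\nabla\omega_i|\le C\omega_i$ in $U\setminus K$. All constants below are independent of $\lambda$.

On $\Sigma$, the singular part of \eqref{3.16} controls only $[\nabla y]$. The following inequality makes up for this. It says that $\Sigma$ is thin in the controlled directions.

\begin{lemma}
\label{L4.1}
Let $\kappa$ be small and $\e\le c\kappa$. Let $\omega$ be $\omega_0$ or $\omega_1$, and let $w\in H^1_{loc}(\Omega\setminus K)$ be supported in $U$, with $\int\omega(w^2+d^2|\nabla w|^2)<\infty$. Then
\[
\int\omega w^2\le C\kappa^2\int\omega d^2[\nabla w]^2+C\int_{\{X>c\kappa\}}\omega w^2.
\]
\end{lemma}
\begin{proof}
Put $G=\beta(s/(\kappa\delta))\,s\nabla s$ in case (I), and $G=\chi\,(\nabla_{x'}\Psi_\kappa,0)$ in case (II). In both cases $|G|\le C\kappa d$, $|DG|\le C$, and
\[
|G^\perp\cdot\xi|=|G\cdot\xi^\perp|\le C\kappa d\,[\xi].
\]
Where $X\le c\kappa$, relations \eqref{3.8} and \eqref{3.10} give $\dv G\ge1/2$. There we also have $(DG\,N)\cdot N=O(\e)$, since $N=\nabla r+O(\e)$. By \eqref{3.4},
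\[
\dv G^\perp=\dv G-(DG\,N)\cdot N+O(\e).
\]
As $|G^\perp\cdot\nabla\omega|\le C\kappa\omega$, we conclude that
\[
\dv(\omega G^\perp)\ge\omega\left(\tfrac14-C\,\mathbf 1_{\{X>c\kappa\}}\right).
\]
It remains to use $\int\dv(\omega w^2G^\perp)=0$ and the Cauchy--Schwarz inequality.
\end{proof}

We set
\[
I_1(y)=\int_U\frac{\mu^3}{d}[\nabla y]^2,\qquad I_2(y)=\int_U\frac{\mu^3}{d}X^{3/2}|\nabla y|^2,
\]
and $J(y)=J_0+J_1+J_2$, where
\[
J_0=\int\omega_0y^2,\qquad J_1=\int\omega_1|\nabla y|^2,\qquad J_2=\lambda^2\int_{\{\varrho\le2\}}\frac\mu d\,y^2.
\]

\begin{lemma}
\label{L4.2}
Let $\kappa$ be small and $\e\le c\kappa$. If $y\in D(A)$ is real and supported in $U$, and $F=\lambda^2y-Ay$, then
\[
J(y)\le C\kappa^2I_1(y)+C_\kappa\left(I_2(y)+\lambda^{-1}\|F\|^2\right).
\]
\end{lemma}
\begin{proof}
All the integrals are finite by Lemma~\ref{L2.3}. We shall use the bounds
\begin{equation}
\label{4.1}
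\omega_0\left(d^2+\frac a{\lambda^2}+\frac{a^2}{\lambda^4d^2}\right)\le C\frac{\mu^3}d,\qquad
\frac{\omega_0}{\lambda^4}\le\frac C\lambda,\qquad
\frac{\lambda^4d^2}{a^2}\,\omega_1\le C\omega_0.
\end{equation}
They hold because $\lambda^2d^2/a$ is comparable to $\varrho^2$.

Let $\varphi$ be a Lipschitz function of $X$ with values in $[0,1]$, equal to zero for $X\le c\kappa/2$ and to one for $X\ge c\kappa$. Then $|\nabla(\omega_0\varphi^2)|\le C_\kappa\omega_0\varphi/d$. We multiply the equation $\lambda^2y=Ay+F$ by $\lambda^{-2}\omega_0\varphi^2y$, integrate by parts, and apply Young's inequality. This gives
\[
\int\omega_0\varphi^2y^2\le C_\kappa\int_{\{X\ge c\kappa/2\}}\omega_0\left(\frac a{\lambda^2}+\frac{a^2}{\lambda^4d^2}\right)|\nabla y|^2+\frac C{\lambda^4}\int\omega_0F^2.
\]
By \eqref{4.1} and Lemma~\ref{L4.1},
\begin{equation}
\label{4.2}
J_0\le C\kappa^2I_1+C_\kappa I_2+C\lambda^{-1}\|F\|^2.
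\end{equation}

Next we apply Lemma~\ref{L4.1} with $\omega=\omega_1$ to the derivatives $\partial_iy$. We estimate $D^2y$ by \eqref{2.3}, using
\[
|\Delta y|\le d^{-1}|\nabla y|+a^{-1}(\lambda^2|y|+|F|)
\]
and \eqref{4.1}. The result is
\begin{equation}
\label{4.3}
J_1\le C\kappa^2\left(J_1+J_0+\lambda^{-1}\|F\|^2\right)+C_\kappa I_2.
\end{equation}
For small $\kappa$ the term $J_1$ on the right is absorbed.

Finally, we apply the first inequality in \eqref{2.2} to $w=\lambda\mu^{1/2}\beta(\varrho/2)y$. By \eqref{3.3}, the term containing $\nabla\mu$ is at most $C\e^2\int w^2/d$ and is absorbed. Thus
\[
J_2\le C\int_{\{\varrho\le4\}}\lambda^2\mu d\,|\nabla y|^2+C\int_{\{2\le\varrho\le4\}}\lambda^2\frac\mu d\,y^2\le C(J_1+J_0).
\]
Together with \eqref{4.2} and \eqref{4.3}, this proves the lemma.
\end{proof}

\begin{proposition}
\label{P4.3}
If $\e$ is small enough, depending only on $\Omega$, $K$ and $\Theta$, then there are $\lambda_*$ and $C_*$ such that
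\begin{equation}
\label{4.4}
\|y\|_a^2+\lambda^2\|y\|^2\le C_*\left(\|\lambda^2y-Ay\|^2+\|\partial_\nu y\|^2_{L^2(\partial\Omega)}\right)
\end{equation}
for all $\lambda\ge\lambda_*$ and $y\in D(A)$.
\end{proposition}
\begin{proof}
We may assume that $y$ is real. Multiplying $F=\lambda^2y-Ay$ by $2h\cdot\nabla y$, we obtain the Rellich identity
\begin{equation}
\label{4.5}
\int_\Omega M(\nabla y)=\int_{\partial\Omega}a\,(h\cdot\nu)(\partial_\nu y)^2-2\int_\Omega F\,h\cdot\nabla y-\mathcal E,
\end{equation}
where
\[
\mathcal E=\int_\Omega(\dv h)\left(\lambda^2y^2-a|\nabla y|^2\right).
\]
The set $K$ contributes nothing, by \eqref{2.4}. Since $|h|\le C_*\sqrt a$, the second term on the right of \eqref{4.5} is at most $C_*\|F\|\|y\|_a$.

To estimate $\mathcal E$, fix $\varphi\in C_c^\infty(U)$ with $0\le\varphi\le1$ and $\varphi=1$ on a neighborhood $U'$ of $K$. For large $\lambda$ we have $\{\varrho\le2\}\subset U'$. Split
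\[
\dv h=\beta(\varrho)\dv h+H.
\]
By \eqref{3.4}, the first part contributes at most $C\e J(\varphi y)$ to $|\mathcal E|$. The function $H$ is smooth on $\overline\Omega$. Multiplication of the equation by $Hy$ gives
\[
\int_\Omega H\left(\lambda^2y^2-a|\nabla y|^2\right)=\int_\Omega HFy-\frac12\int_\Omega y^2\dv(a\nabla H).
\]
By \eqref{3.4} and (ii), we have $|H|\le C_*\lambda$ in $\Omega$ and $|\dv(a\nabla H)|\le C\e\omega_0$ in $U'$. Outside $U'$, $|\dv(a\nabla H)|\le C_*$. Hence
\[
|\mathcal E|\le C\e J(\varphi y)+C_*\left(\lambda\|F\|\|y\|+\|y\|^2\right).
\]
Now $\|(\lambda^2-A)(\varphi y)\|\le\|F\|+C_*\|y\|_a$ and $I_i(\varphi y)\le2I_i(y)+C_*\|y\|^2$. So Lemma~\ref{L4.2} yields
\[
|\mathcal E|\le C\kappa^2\e I_1(y)+C_\kappa\e I_2(y)+C_*\left(\frac{\|F\|^2+\|y\|_a^2}{\lambda}+\lambda\|F\|\|y\|+\|y\|^2\right).
\]
On the other hand, by \eqref{3.16},
\[
\int_\Omega M(\nabla y)\ge\frac12\|y\|_a^2+c\e I_1(y)+c\Theta I_2(y).
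\]
We fix $\kappa$ with $C\kappa^2\le c$, and then take $\e$ with $C_\kappa\e\le c\Theta$. This is legitimate because $c$, $C$ and $C_\kappa$ do not depend on $\e$ or on the later parameters. The terms $I_1$ and $I_2$ are absorbed. Since $\lambda^2\|y\|^2=\|y\|_a^2+\int Fy$, estimate \eqref{4.4} follows for large $\lambda$ by Young's inequality.
\end{proof}

We turn to the homogeneous problem
\begin{equation}
\label{4.6}
w_{tt}+Aw=0,\qquad(w(0),w_t(0))=(w_0,w_1)\in V_a\times L^2(\Omega).
\end{equation}

\begin{theorem}
\label{ThO}
Let $K$ be of type {\rm(I)} or {\rm(II)}, and let $\theta\in(0,1)$. There is $\alpha_0>0$ such that for every $\alpha\in(0,\alpha_0]$ one can find a weight $a$ with properties {\rm(i)--(ii)}, a time $T>0$ and a constant $C_T$ for which all solutions of \eqref{4.6} satisfy
\begin{equation}
\label{4.7}
C_T^{-1}\left(\|w_0\|_a^2+\|w_1\|^2\right)\le\int_0^T\!\!\int_{\partial\Omega}|\partial_\nu w|^2\le C_T\left(\|w_0\|_a^2+\|w_1\|^2\right).
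\end{equation}
\end{theorem}
\begin{proof}
We may assume $\theta\le\theta_0$. Take the weight \eqref{3.15}, with $\Theta$ from Proposition~\ref{P3.4}, $\e\le1/n$ from Proposition~\ref{P4.3}, and $\alpha_0$ from Proposition~\ref{P3.3}. The upper bound in \eqref{4.7} holds for every $T$. It follows in the usual way \cite{Lions} from a multiplier supported near $\partial\Omega$, where $a$ is smooth and positive. Thus the observation is admissible.

The generator $\mathcal A(w_0,w_1)=(w_1,-Aw_0)$ is skew-adjoint with compact resolvent. For such a generator and an admissible observation operator $\mathcal C$, the following criterion holds (see \cite{RTTT} or \cite[Section 6.9]{TW}). The system is exactly observable in some time if there are $\epsilon_1,c_1>0$ such that $\|\mathcal CY\|\ge c_1\|Y\|$ for every linear combination $Y$ of eigenvectors whose frequencies lie in one interval of length $\epsilon_1$.

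For small $\epsilon_1$, such a combination has the form $Y=(y,\pm iA^{1/2}y)$. Here $y$ is a combination of eigenfunctions of $A^{1/2}$ with eigenvalues in $[\lambda,\lambda+\epsilon_1]$, and $\|Y\|^2=2\|y\|_a^2$. If $\lambda\ge\lambda_*$, then $\|\lambda^2y-Ay\|\le3\epsilon_1\lambda\|y\|$, and the required bound follows from \eqref{4.4} when $\epsilon_1$ is small.

Only finitely many eigenvalues lie below $\lambda_*+1$. So, after decreasing $\epsilon_1$, we may assume for $\lambda<\lambda_*$ that $y$ belongs to one of finitely many finite-dimensional eigenspaces. If $\partial_\nu y=0$ on $\partial\Omega$, then $y=0$ in the connected set $\Omega\setminus K$ by elliptic unique continuation. Since $|K|=0$, we get $y=0$. Hence the bound holds for these frequencies too.
\end{proof}

\begin{example}
\label{Ex}
{\rm The fine structure of the weight cannot be dispensed with. Let $n=3$ and let $K$ be a segment of the $x_3$-axis. Let $a$ satisfy (i)--(ii) with $\alpha\le1/3$, and suppose that $a=d^\alpha=|x'|^\alpha$ around one inner point of $K$. Let $Y$ be a ground state of
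\[
-\dv(|x'|^\alpha\nabla Y)+|x'|^\alpha Y=\lambda_1^2Y\quad\text{in }\R^2.
\]
It exists because the form domain is compactly embedded in $L^2(\R^2)$. The functions $Y_k=ke^{ikx_3}Y(kx')$ solve $-\dv(|x'|^\alpha\nabla Y_k)=\lambda_k^2Y_k$ with $\lambda_k=\lambda_1k^{1-\alpha/2}$.

Put $y_k=\varphi Y_k$, where $\varphi$ is a cutoff around the chosen point, independent of $x'$ close to the axis. Then $\|y_k\|$ has a positive limit and $\partial_\nu y_k=0$ on $\partial\Omega$. The densities $\lambda_k^{-2}a|\nabla Y_k|^2$ have bounded mass on $\operatorname{supp}\varphi$ and concentrate on $\{a=0\}$. Therefore
\[
\|\lambda_k^2y_k-Ay_k\|=\|2a\nabla\varphi\cdot\nabla Y_k+Y_k\dv(a\nabla\varphi)\|=o(\lambda_k).
\]
So the vectors $(y_k,i\lambda_ky_k)$ violate the Hautus inequality, which is necessary for exact observability \cite[Section 6.6]{TW}. The lower bound in \eqref{4.7} fails for every $T$. This is the interior counterpart of the concentration found in \cite{YGZ}.}
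\end{example}

\section{On Boundary Exact Controllability}
\label{Sec5}

Let $(y_0,y_1)\in L^2(\Omega)\times V_a'$ and $f\in L^2((0,T)\times\partial\Omega)$. A solution of \eqref{1.1}--\eqref{1.3} by transposition is a function $y\in C([0,T];L^2(\Omega))\cap C^1([0,T];V_a')$ satisfying \eqref{1.3} and
\begin{equation}
\label{5.1}
\left[\langle y_t,w\rangle_{V_a';V_a}-\int_\Omega y\,w_t\right]_{t=0}^{t=t_1}=-\int_0^{t_1}\!\!\int_{\partial\Omega}a\,f\,\partial_\nu w
\end{equation}
for all $t_1\in[0,T]$ and all solutions $w$ of \eqref{4.6}. Its existence and uniqueness follow from the upper bound in \eqref{4.7}; see \cite{Lions,TW}. We now obtain our main result.

\begin{theorem}
\label{ThC}
Let $\Omega\subset\R^n$ be a bounded connected open set with $C^\infty$ boundary, let $K\subset\Omega$ be a compact set of type {\rm(I)} or {\rm(II)}, and let $\theta\in(0,1)$. There is $\alpha_0>0$ with the following property. For every $\alpha\in(0,\alpha_0]$ there exist a weight $a$ satisfying {\rm(i)--(ii)} and a time $T>0$ such that the system \eqref{1.1}--\eqref{1.3} is exactly controllable in time $T$. That is, any state in $L^2(\Omega)\times V_a'$ can be steered to any other one by a control $f\in L^2((0,T)\times\partial\Omega)$.
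\end{theorem}
\begin{proof}
Take $a$ and $T$ from Theorem~\ref{ThO}. By \eqref{4.7} and the Lax--Milgram lemma, there is a solution $\widehat w$ of \eqref{4.6} such that
\[
\int_0^T\!\!\int_{\partial\Omega}a\,\partial_\nu\widehat w\,\partial_\nu w=\langle y_1,w_0\rangle_{V_a';V_a}-\int_\Omega y_0w_1
\]
for all solutions $w$ of \eqref{4.6}. With $f=\partial_\nu\widehat w$, identity \eqref{5.1} gives
\[
\langle y_t(T),w(T)\rangle_{V_a';V_a}-\int_\Omega y(T)w_t(T)=0.
\]
The pair $(w(T),w_t(T))$ is arbitrary, so $(y(T),y_t(T))=(0,0)$. To reach another target, subtract the uncontrolled solution that takes this value at time $T$.
\end{proof}

\section{On the Limits of the Multiplier Method}
\label{Sec6}

Sets of type (II) can have any dimension below $n-1$. We show that, for $n\ge3$, this is as far as multipliers of our kind can go. In this section $K$ is any nonempty compact set of Lebesgue measure zero.

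\begin{theorem}
\label{ThN}
Let $n\ge3$, $0<\alpha<2$, and let $U$ be a neighborhood of $K$. Let a function $a$ and a vector field $h$ be of class $C^1$ in $U\setminus K$. Assume that $a/d^\alpha$ and $|h|^2/a$ are bounded above and below by positive constants, that the form \eqref{3.1} is nonnegative, and that
\begin{equation}
\label{6.1}
\int_{U\setminus K}\dv\left(a^{-n/2}h\right)dx<\infty.
\end{equation}
Then $d^{-1-(n-1)\alpha/2}$ is integrable near $K$. In particular, the upper Minkowski dimension of $K$ is at most $(n-1)(1-\alpha/2)$, and $K$ contains no piece of a hypersurface.
\end{theorem}

Condition \eqref{6.1} says that $K$ does not absorb an infinite flux of $h$ in the travel time metric. For small $\alpha$, the pairs $(a,h)$ of Section~\ref{Sec3} satisfy all these assumptions, by \eqref{3.4}, \eqref{3.15}, \eqref{3.16} and \eqref{2.1}.

\begin{proof}
Let $\mathcal Sh$ be the trace-free part of the symmetric gradient of $h$. The nonnegative form $M/(2a)$ has trace $a^{n/2}\dv(a^{-n/2}h)$ and trace-free part $\mathcal Sh$. So \eqref{6.1} implies
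\begin{equation}
\label{6.2}
\int_{U\setminus K}d^{-n\alpha/2}|\mathcal Sh|<\infty.
\end{equation}
We claim that, for some $c\in(0,1)$ and all $x\notin K$ close to $K$,
\begin{equation}
\label{6.3}
\int_{B(x,(1-c)d(x))}|\mathcal Sh|\ge c\,d(x)^{n-1+\alpha/2}.
\end{equation}
Suppose not. Rescale the balls $B(x,d(x))$ to the unit ball $B$, rotating a nearest point of $K$ to $e_n$. We obtain fields $h_k$ with $\mathcal Sh_k\to0$ in $L^1_{loc}(B)$ and
\begin{equation}
\label{6.4}
C^{-1}(1-|x|)^{\alpha/2}\le|h_k(x)|\le C|x-e_n|^{\alpha/2}\quad\text{in }B.
\end{equation}
The symbol of $\mathcal S$ is injective. So, for $\varphi\in C_c^\infty(B)$, the field $\varphi h_k$ is the convolution of $\mathcal S(\varphi h_k)$, which is bounded in $L^1$, with a kernel that is smooth off the origin and homogeneous of degree $1-n$. Hence a subsequence of $h_k$ converges in $L^1_{loc}(B)$.

The limit $h_\infty$ satisfies \eqref{6.4} and $\mathcal Sh_\infty=0$. Thus it is a conformal Killing field, and for $n\ge3$ such fields are polynomials. But \eqref{6.4} makes $|h_\infty(te_n)|$ comparable to $(1-t)^{\alpha/2}$ for $0<t<1$. This is impossible since $0<\alpha/2<1$, and \eqref{6.3} is proved.

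Multiply \eqref{6.3} by $d(x)^{-n-n\alpha/2}$ and integrate in $x$. By Fubini's theorem and \eqref{6.2}, $d^{-1-(n-1)\alpha/2}$ is integrable near $K$. Consequently $|\{d<u\}|\le Cu^{1+(n-1)\alpha/2}$ for small $u$, which gives the bound on the dimension.
\end{proof}

\begin{remark}
{\rm Theorem~\ref{ThN} concerns multipliers, not controllability itself. We do not know whether a scalar weight vanishing on a piece of a hypersurface can give an exactly controllable system. Nor do we know whether Theorem~\ref{ThC} extends to all compact sets satisfying \eqref{2.1}.}
\end{remark}

\end{document}
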